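# How many states does a dominance-based fptas for the 0–1 multi-objective knapsack problem need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The fptas of Bazgan, Hugot and Vanderpooten (2009) leaves three choices open: the order of the items, the distribution of the error among the phases, and the dominance relations. We bound what can be gained from these choices.

Fix $p\ge2$ objectives and let $2^{-n^\gamma}\le\varepsilon\le 1/n$, where $\gamma>0$ depends on $p$. We construct an instance with at most $n$ items on which every choice keeps at least $n^{p-1+2^{-p}}/\varepsilon^p$ states in some phase, up to a factor polylogarithmic in $1/\varepsilon$. The bound extends to a larger class of dynamic programs, which use pairwise dominance, may round or merge states, and measure errors against the ideal point. For this class it is tight: a suitable order of the items attains it on every instance. When the order is imposed, the tight bound is $(n/\varepsilon)^p$.

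**Keywords:** multi-objective knapsack problem, approximation, dynamic programming, dominance relations, lower bounds.

## 1 Introduction

The time and memory used by a dynamic program for a multi-objective problem are governed by the number of states it keeps. For the knapsack problem with $n$ items and $p$ objectives, the fptas of Erlebach et al. (2002) keeps $O((n\log U_{\max}/\varepsilon)^p)$ states per phase, where $U_{\max}$ bounds the objective values. Bazgan et al. (2009) do much better in experiments by sorting the items, spreading the error unevenly, and combining several dominance relations. Their framework accepts any order, any error function and any valid relations. We ask how few states the best such choices can guarantee.

Earlier lower bounds do not answer this question. Alekhnovich et al. (2011) prove a bound $\Omega(\varepsilon^{-1/3.17})$ for one objective and for algorithms that cannot see the unprocessed items. Jukna (2014) bounds the size of a single incremental program that must serve a whole family of instances. A dominance relation, by contrast, may depend on the entire instance. With one objective, the strongest valid relation leaves just one state per phase.

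We show that the situation is different for every $p\ge2$. We consider *runs*, in which states may also be rounded or merged and errors are measured against the ideal point. For $2^{-n^\gamma}\le\varepsilon\le1/n$, and up to polylogarithmic factors, the worst-case number of states of the best run is

$$\frac{n^{p}}{\varepsilon^p}\ \text{ if the order is imposed},\qquad \frac{n^{p-1+2^{-p}}}{\varepsilon^p}\ \text{ if the order is free}.$$

The second bound is $n^{5/4}/\varepsilon^2$ for two objectives and $n^{17/8}/\varepsilon^3$ for three. The lower bounds use no complexity assumption and allow unlimited computation on the instance. The upper bounds use only coordinatewise dominance. Thus, for runs in this range, ordering saves a polynomial factor in the worst case, and stronger relations then save at most a polylogarithmic one.

These are not lower bounds for all algorithms. They do not cover the single-objective schemes based on convolution (Chan, 2018; Chen et al., 2024; Mao, 2024), or the random clocks used by Ashvinkumar (2026) for constrained paths. Our proof borrows exponential shifts from Miller et al. (2013). It also uses dissociated sets and Bohr sets from additive combinatorics (see Tao and Vu, 2006).

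Section 2 recalls the framework. Section 3 defines runs and gives the upper bound. Section 4 proves a geometric lower bound, which Section 5 transfers to the knapsack problem. Section 6 lists what remains open.

## 2 Preliminaries

The number $p\ge2$ is fixed, constants depend only on $p$, and $n$ is sufficiently large. We write $\|\cdot\|$ for the maximum norm and $\langle t\rangle$ for the distance from $t$ to the nearest integer. We put $\Lambda=\log_2(1/\varepsilon)$, and $A\lesssim B$ means $A\le\Lambda^{O(1)}B$.

### 2.1 The 0–1 multi-objective knapsack problem

Item $k$ is a vector $a^k=(v^k_1,\dots,v^k_p,w^k)$ of nonnegative profits and a positive weight not exceeding the capacity $W$. For a set $J$ of items, $a(J)$, $v_i(J)$ and $w(J)$ denote sums over $J$. The set is feasible if $w(J)\le W$. The *ideal point* $U$ has coordinates $U_i=\max\{v_i(J):w(J)\le W\}$, which we assume positive.

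A *state* is a vector $s\in\mathbb R^{p+1}$. A *completion* of $s$ at phase $k$ is a set $J\subseteq\{k+1,\dots,n\}$ with $s_{p+1}+w(J)\le W$.

### 2.2 Error functions and dominance relations

An error function satisfies $e(k)\ge0$ and $\sum_ke(k)\le1$. Algorithm 1 of Bazgan et al. (2009) starts from $C^0=\{0\}$. At phase $k$ it forms

$$T^k=C^{k-1}\cup\{s+a^k: s\in C^{k-1},\ s_{p+1}+w^k\le W\}\tag{1}$$

and keeps a subset $C^k$. Their Definition 3 and Proposition 1 give the following property. For every $\tilde s\in T^k$ there is $s\in C^k$ such that each completion $\tilde J$ of $\tilde s$ is matched by a completion $J$ of $s$ with

$$(1+\varepsilon)^{e(k)}\,(s_i+v_i(J))\ge \tilde s_i+v_i(\tilde J),\qquad i=1,\dots,p.\tag{2}$$

This is all we use. It remains true when their exact relations $D_r^k$ and $D_b^k$ are added, and when unused error is redistributed.

## 3 Dynamic programming with optimistic states

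We define the class of programs under study (Section 3.1) and then construct a good order of the items (Section 3.2).

### 3.1 Runs

**Definition 1 (Dominance)** A state $s$ *dominates* $\tilde s$ at phase $k$ if each completion $\tilde J$ of $\tilde s$ is matched by a completion $J$ of $s$ with $s_i+v_i(J)\ge\tilde s_i+v_i(\tilde J)$ for $i=1,\dots,p$.

The *coordinatewise* case is that in which $s_i\ge\tilde s_i$ for $i\le p$ and $s_{p+1}\le\tilde s_{p+1}$.

**Definition 2 (Run)** An *$\varepsilon$-run* is an order of the items together with finite sets of states $C^0=\{0\},C^1,\dots,C^n$ such that, for each $k\ge1$:

(a) every state of the set $T^k$ in (1) is dominated at phase $k$ by a state of $C^k$;

(b) every $s\in C^k$ has a *representative* $X\subseteq\{1,\dots,k\}$ with $w(X)\le s_{p+1}\le W$ and $s_i\le v_i(X)+\varepsilon U_i$ for $i=1,\dots,p$.

By induction, the final representatives approximate every feasible solution within $\varepsilon U_i$ on objective $i$. We do not require $C^k\subseteq T^k$, and no error is assigned to a phase in advance. Subject to (b), a run may round profits, as in Ibarra and Kim (1975). It may also merge states into their best coordinates, as in relaxed decision diagrams (Bergman et al., 2016) and apex-based search (Zhang et al., 2022).

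**Proposition 1** *Every execution of Algorithm 1 of Bazgan et al. (2009) yields an $\varepsilon$-run with the same order and the same cardinalities $|C^k|$.*

**Proof:** Add $\varepsilon U_i\sum_{j\le k}e(j)$ to profit $i$ of each state of $C^k$. Condition (b) is immediate. Condition (a) follows from (2), because $(1+\varepsilon)^{e(k)}\le1+\varepsilon e(k)$ and $s_i+v_i(J)\le U_i$. ∎

### 3.2 A good order of the items

In any order, rounding profits up to multiples of $\varepsilon U_i/n$ gives a run with $O((n/\varepsilon)^p)$ states. To do better, we group items that nearly lie on a common coarser grid.

**Theorem 1** *If $\varepsilon\le1/n$, every instance with $n$ items has an $\varepsilon$-run that uses only coordinatewise dominance and satisfies*

$$|C^k|=O\big(n^{p-1+2^{-p}}\varepsilon^{-p}\log^{p^2}n\big)\quad\text{for all }k.$$

*It can be computed with $\lesssim n^{p+2^{-p}}\varepsilon^{-p}$ arithmetic operations.*

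**Proof:** Scale the objectives so that $U_i=1$. Use the coordinates $y_i(v)=v_i+\sum_jv_j$. The map $y$ is invertible and $\|v\|\le2\|y(v)\|$. For a large constant $K$, put

$$M_i=n^{2^{-i}},\qquad\delta_i=\frac{\varepsilon M_i}{Kn\log^pn},\qquad i=1,\dots,p.$$

Call an item *small* if $\sum_jv_j<\delta_1$. Any other item has $y_i\ge\delta_i$ for all $i$. For $\theta$ uniform in $[1/\delta_i,2/\delta_i]$, it therefore satisfies $\langle\theta y_i\rangle\le1/M_i$ with probability at least $1/M_i$.

By greedy covering, $O(M_i\log n)$ values of $\theta$ suffice to give each such item a value $\theta_i$ for which $y_i$ is within $\delta_i/M_i$ of $\theta_i^{-1}\mathbb Z$. Give the small items $\theta_i=Kn/\varepsilon$. The *grid* of an item is $\prod_i\theta_i^{-1}\mathbb Z$.

Place the small items first, and sort the others lexicographically by $(\theta_1,\dots,\theta_p)$. Since $M_1\cdots M_i=n/M_i$, the value $\theta_i$ changes $O((n/M_i)\log^pn)$ times.

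We maintain feasible sets labelled by grid points, starting with the empty set labelled $0$. At phase $k$, round all labels, and the vector $y(v^k)$, to the grid of item $k$. Extend each set by item $k$ when feasible, adding the rounded vector to its label. Among old and new sets, keep a lightest one for each label.

Coordinate $i$ of an existing label moves only when $\theta_i$ changes, and then by at most $\delta_i$. Rounding the item costs at most $\varepsilon/(Kn)$. The errors of the phases are thus bounded by numbers $\varepsilon_k$ with $\sum_k\varepsilon_k=O(\varepsilon/K)\le\varepsilon/4$.

To a set $X$ with label $\hat y$ at phase $k$, associate the state of weight $w(X)$ and profits $(y^{-1}\hat y)_i+2\sum_{j\le k}\varepsilon_j$. Then (a) holds coordinatewise, and (b) holds with representative $X$.

All labels lie in a box of side $O(1)$. After the small items there are therefore $O(\prod_i1/\delta_i)$ of them, which is the stated bound. During the small items they lie in a box of side $O(\varepsilon\sqrt n)$, so there are $O(n^{3p/2})$. This is within the bound because $\varepsilon\le1/n$.

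Finally, each greedy choice is found by sweeping $O(n/\delta_i)$ interval endpoints. These sweeps take $\lesssim n^2/\varepsilon$ operations in total. ∎

## 4 Covering subset sums by cubes

We now isolate a geometric problem (Section 4.1). Any solution of it has many approximate periods (Section 4.2). These are described by frequencies (Section 4.3), and comparing $p$ time scales gives a lower bound (Section 4.4).

From here on we assume

$$2^{-n^\gamma}\le\varepsilon\le1/n.\tag{3}$$

The constant $\gamma>0$ is chosen last, so small that $n^{2^{-p}}$ exceeds each of the fixed powers of $\Lambda$ that occur below.

### 4.1 Cube systems

Let $h=\Theta(n/\Lambda)$, $R=\Theta(n)$ and $D=\Theta(1/\varepsilon)$ be integers with $R\le D$. Let $x_1,\dots,x_h\in\mathbb Z^p$ have norm at most $D$. Define the sumsets

$$A_j=\{0,x_j\}+\{0,1\}^p,\qquad A(j,L)=A_{j+1}+\dots+A_{j+L},\qquad S_j=A(0,j),$$

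with $S_0=\{0\}$. All their elements have norm at most $nD$.

**Definition 3 (Cube system)** A *cube* is a pair $(s,\rho)\in\mathbb Z^p\times[0,R]$, with center $s$ and radius $\rho$. Finite sets of cubes $Q_0,\dots,Q_h$ form a *cube system* if $(0,0)\in Q_0$ and, for all $(s,\rho)\in Q_{j-1}$ and $\sigma\in A_j$, some $(s',\rho')\in Q_j$ satisfies

$$\|s'-s-\sigma\|\le\rho'-\rho.\tag{4}$$

Put $q=(nD)^2$ and $r=\lceil p\log_2q\rceil=O(\Lambda)$. A *frequency* is a point of $q^{-1}\mathbb Z^p\cap(-\frac12,\frac12]^p$. Frequencies form a group modulo 1. A *Bohr set* is a set of the form

$$F=\{x\in\mathbb Z^p:\|x\|\le D,\ \langle\xi\cdot x\rangle\le\delta\text{ for all }\xi\in\Xi\},$$

where $\Xi$ contains at most $r$ frequencies. There are $2^{O(\Lambda^2)}$ Bohr sets.

**Definition 4 (Generic sequence)** The sequence $(x_j)$ is *generic* if, among any $L$ consecutive terms, every Bohr set $F$ contains at most $O(\Lambda^3)(1+n|F|/D^p)$. It is *strongly generic* if this holds with $L$ in place of $n$.

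### 4.2 Periods

**Definition 5 (Selection, period)** A *selection* at step $j$ is a random map $u:S_j\to\mathbb Z^p$ such that $\|u(z)\|\le4R$ and $z+u(z)$ is always the center of a cube of $Q_j$. Let $z$ be uniform in $S_j$ and independent of $u$. A vector $\sigma$ is an *$(\eta,\delta)$-period* if, with probability at least $1-\delta$,

$$z+\sigma\in S_j\quad\text{and}\quad\|u(z+\sigma)-u(z)\|\le\eta.$$

Translations are injective. Hence negation preserves the parameters of a period, and the sum of two periods is a period whose parameters are the sums of theirs.

**Lemma 1** *Let $L_0,\dots,L_{p-1}\le2\sqrt n$ be positive integers and let $L_*=\lfloor n/\Lambda^8\rfloor$. In any cube system, at least $h/4$ steps $j\le h/2$ admit a selection for which:*

*(a) every element of $A(j,L_i)$ is an $(O(L_i\Lambda^{16}),O(\Lambda^{-6}))$-period, for $i=0,\dots,p-1$;*

*(b) every element of $A(j,L_*)$ is an $(\infty,O(\Lambda^{-6}))$-period.*

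**Proof:** For each $i$ and each $c\in\mathbb Z^p$ with $\|c\|\le4R$, draw an independent exponential variable of mean $L_i\Lambda^{14}$. Let $E_{i,c}$ be its minimum with $L_i\Lambda^{16}$. On $\mathbb Z^p$ define

$$\psi_i(y)=\max_c\Big(E_{i,c}-\frac{\|y-c\|}{4p}\Big),\qquad\psi(y)=\sum_i\psi_i(y)-\frac{\|y\|}2.$$

The function $\psi$ is $\frac34$-Lipschitz. Also $\sum_i\psi_i\le R$, and $\psi_i(y)\ge0$ when $\|y\|\le4R$.

The *score* of $(s,\rho)$ at $z$ is $\rho+\psi(s-z)$. A cube of nonnegative score has $\|s-z\|\le4R$. Let $H_j(z)$ be the best score in $Q_j$, and let $z+u_j(z)$ be the center of a best cube, with a fixed rule for ties. By (4), every $z\in S_j$ has $\|s-z\|\le\rho$ for some cube of $Q_j$. Thus $0\le H_j\le2R$ on $S_j$, and $u_j$ is a selection.

*Choice of the step.* Let $z\in S_j$ and $\sigma\in A(j,L)$, and let $(s,\rho)$ be the selected cube at $z$. Iterating (4) gives $(s',\rho')\in Q_{j+L}$ with $\rho'-\rho\ge\|s'-s-\sigma\|$. Its score at $z+\sigma$ is at least $H_j(z)+\frac14\|s'-s-\sigma\|$. In particular,

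$$\Delta:=H_{j+L}(z+\sigma)-H_j(z)\ge\tfrac14\|s'-s-\sigma\|.\tag{5}$$

Put $\Phi_j=\sum_{z\in S_j}(R+\mathbb EH_j(z))$. For every $\sigma\in A(j,L)$,

$$\Phi_{j+L}-\Phi_j\ge\sum_{z\in S_j}\mathbb E\Delta+R\,(|S_{j+L}|-|S_j|).$$

So $\Phi_j$ is nondecreasing, and

$$\sum_{j\le h/2}\log(\Phi_{j+L}/\Phi_j)\le L\log(\Phi_h/\Phi_0)=O(L\Lambda).$$

By Markov's inequality, at least $h/4$ steps $j\le h/2$ satisfy $\Phi_{j+L}\le(1+O(L\Lambda^2/n))\Phi_j$ for all $L\in\{L_0,\dots,L_{p-1},L_*\}$. Fix such a step. Since $\Phi_j\le3R|S_j|$, averaging also over $z$ gives

$$\mathbb E\Delta=O(L\Lambda^2),\qquad|S_{j+L}\setminus S_j|=O(\Lambda^{-6})|S_j|.\tag{6}$$

The second estimate proves (b).

*Stability of the selection.* Fix $i$, a step and a point. Condition on all variables whose first index differs from $i$. The best score then has the form $\max_c(E_{i,c}+g_c)$ for fixed numbers $g_c$.

Consider first the untruncated variables. By memorylessness, given that $c$ attains this maximum, it leads every other index by more than $L_i\Lambda^8$ with probability at least $e^{-\Lambda^{-6}}$. The probability that any variable is truncated is $O(R^pe^{-\Lambda^2})$. So, with probability $1-O(\Lambda^{-6})$, one index $c$ has such a lead.

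In that event, consider a cube whose score is nonnegative and within $L_i\Lambda^8$ of the best. Its value of $\psi_i$ is nonnegative and is attained at $c$. Its displacement from the point is therefore within $4pL_i\Lambda^{16}$ of $c$. All such cubes have centers within $8pL_i\Lambda^{16}$ of one another.

*Conclusion.* Take $L=L_i$. By (6), $\Delta\le L_i\Lambda^8$ with probability $1-O(\Lambda^{-6})$. Apply stability at step $j+L_i$ and point $z+\sigma$ to the best cube and to $(s',\rho')$. Together with (5), this gives

$$\|u_{j+L_i}(z+\sigma)-u_j(z)\|=O(L_i\Lambda^{16})$$

with probability $1-O(\Lambda^{-6})$. The same estimate holds for $\sigma=0$. Also $z+\sigma\in S_j$ with probability $1-O(\Lambda^{-6})$, by (6). The triangle inequality gives (a). ∎

### 4.3 Frequencies

Fix a step $j$ and a selection $u$ given by Lemma 1. Write $S=S_j$ and $s(z)=z+u(z)$. Let $\Gamma_L$ be the set of frequencies $\xi$ with $\langle\xi\cdot\sigma\rangle\le1/10$ for all $\sigma\in A(j,L)$.

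We use a standard fact about a finite subset $P$ of an abelian group. A maximal subset of $P$ with distinct subset sums spans $P$ with coefficients in $\{-1,0,1\}$. Part (b) below is a Fourier transference argument in the spirit of Banaszczyk (1993).

**Lemma 2** *(a) Every $\xi\in\Gamma_L$ satisfies $\|\xi\|\le1/(10L)$ and $\sum_{l=j+1}^{j+L}\langle\xi\cdot x_l\rangle\le1/5$.*

*(b) Let $x\in\mathbb Z^p$ satisfy $\|x\|\le nD$ and $\langle\xi\cdot x\rangle\le1/4$ for all $\xi\in\Gamma_L$. Then $x$ is a sum of $O(\Lambda^4)$ elements of $\pm A(j,L)$.*

**Proof:** (a) Suppose all subset sums of some numbers in $(-\frac12,\frac12]$ are within $1/10$ of an integer. Adding the positive numbers one at a time shows that their total is at most $1/10$, and likewise for the negative ones. Apply this to $L$ copies of a coordinate of $\xi$, and to the residues of the numbers $\xi\cdot x_l$.

(b) Let $\sigma_1,\dots,\sigma_k$ be a maximal subset of $A(j,L)$ with distinct subset sums. Then $2^k\le(2knD+1)^p$, so $k=O(\Lambda)$. Form a random combination $V$ of these vectors. Each coefficient is an independent sum of $M$ independent variables equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. By Fourier inversion,

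$$\Pr[V\equiv x\bmod q]=q^{-p}\sum_\xi\cos(2\pi\xi\cdot x)\prod_{l=1}^k\cos^{2M}(\pi\xi\cdot\sigma_l).$$

Terms with $\xi\in\Gamma_L$ are nonnegative, and the term $\xi=0$ equals 1. Any other $\xi$ has $\langle\xi\cdot\sigma_l\rangle>1/(10k)$ for some $l$. Its term has absolute value at most $e^{-M/(100k^2)}$, which is at most $q^{-p}/2$ for a suitable $M=O(\Lambda^3)$.

The probability is therefore positive. Since $\|V-x\|\le(kM+1)nD<q$, the congruence implies equality. ∎

**Lemma 3** *If the sequence is generic, then $|S|\gtrsim(nD)^p$.*

**Proof:** Take $L=L_*$ and $0\ne\xi\in\Gamma_L$, and put $\lambda=\|\xi\|$. By Lemma 2(a), at least $L/2$ of $x_{j+1},\dots,x_{j+L}$ lie in the Bohr set $F$ defined by $\langle\xi\cdot x\rangle\le1/L$.

Consider lines in a coordinate direction where $|\xi_i|=\lambda$. On each, $F$ consists of $O(1+\lambda D)$ intervals of $O(1/(\lambda L))$ points. Genericity gives

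$$L\lesssim1+\frac nL+\frac n{\lambda LD},$$

and hence $\lambda\lesssim1/(nD)$.

By Lemmas 2(b) and 1(b), there are thus $\gtrsim(nD)^p$ vectors $x$ with $|S\cap(S-x)|\ge|S|/2$. The claim follows from $\sum_x|S\cap(S-x)|=|S|^2$. ∎

### 4.4 Comparison of time scales

Call a finite set $Y\subset\mathbb Z^p$ an *$\eta$-net* if $s(z)$ is within $\eta$ of $Y$ with probability $1-O(\Lambda^{-2})$. Its *density* is $|Y|\eta^p/|S|$. The centers of $Q_j$ form an $\eta$-net for every $\eta$. Every $R$-net has density $\Omega(1)$, because at least half of $S$ lies within $5R$ of it.

The next lemma is applied at most $p$ times in succession, so the constant in $O(\Lambda^{-2})$ stays bounded.

**Lemma 4** *Let $L\in\{L_0,\dots,L_{p-1}\}$ with $L\ge\Lambda^3$. Put $\eta=L\Lambda^{21}$ and let $100\eta\le\eta'\le R$. Let $Y$ be an $\eta$-net of density $\beta$, and let $d\in\{1,\dots,p\}$. Then one of the following holds.*

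*(A) Some Bohr set $F$ contains at least $L/2$ of $x_{j+1},\dots,x_{j+L}$ and satisfies $|F|/D^p\lesssim L^{-d}\min(1,\beta)$.*

*(B) There is an $\eta'$-net of density $O(\beta(\eta'/\eta)^{d-1})$.*

**Proof:** Let $P$ be the set of integer vectors $x$ with $\|x\|\le2D$ and $\langle\xi\cdot x\rangle\le1/4$ for all $\xi\in\Gamma_L$. By Lemmas 1(a) and 2(b), these are $(\eta,O(\Lambda^{-2}))$-periods. Comparing $s(z)+x$ with $s(z+x)$ gives

$$\Pr[\operatorname{dist}(s(z)+x,Y)\le2\eta]\ge1-O(\Lambda^{-2})\quad\text{for all }x\in P.\tag{7}$$

Sum (7) over $x$. A given point of $Y$ contributes for $O(D^p)$ values of $z$, and for each of them for $O(\eta^p)$ values of $x$. With the trivial bound on $|P|$, this gives

$$|P|=O(D^p\min(1,\beta)).\tag{8}$$

Consider the seminorm $|y|_\Gamma=\max_{\xi\in\Gamma_L}|\xi\cdot y|$ on $\mathbb R^p$. Rounding $y$ to $\mathbb Z^p$ moves it by at most $p/(20L)$ in this seminorm. By John's theorem, there is a positive semidefinite matrix $\Theta$ with $|y|_\Gamma^2\le y^\top\Theta y\le p|y|_\Gamma^2$ for all $y$.

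*Case 1: the $d$-th largest eigenvalue of $\Theta$ is at least $(8R)^{-2}$.* Take a maximal subset $\Xi$ of $\Gamma_L$ with distinct subset sums modulo 1. It has at most $r$ elements. Let $F$ be the Bohr set defined by $\Xi$ with threshold $r/L$. By Lemma 2(a), $F$ contains at least $L/2$ of the $L$ vectors. Moreover, $\langle\xi\cdot x\rangle\le\delta:=r^2/L$ for all $x\in F$ and $\xi\in\Gamma_L$.

On the span of the first $d$ eigenvectors, $|y|_\Gamma\le1/(16\sqrt p)$ implies $\|y\|\le R/2$. By a volume comparison, this $d$-dimensional ball contains $\Omega(\delta^{-d})$ points at mutual $|\cdot|_\Gamma$-distance at least $3\delta$.

Round them to $\mathbb Z^p$. The rounded points satisfy $\|y\|\le D$, $|y|_\Gamma\le1/8$ and $2\delta<|y-y'|_\Gamma\le1/4$. The sets $F+y$ are therefore disjoint subsets of $P$. Now (8) gives (A).

*Case 2: that eigenvalue is smaller.* Then $|y|_\Gamma\le\|y\|_2/(8R)$ on a subspace of dimension $p-d+1$. In its Euclidean ball of radius $\eta'/20$, take a maximal set of points at mutual distance at least $5\eta$, and round it. We obtain a set $Z\subseteq P$ of size $\Omega((\eta'/\eta)^{p-d+1})$. Its elements have norm at most $\eta'/10$ and mutual distance greater than $4\eta$.

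Call a center $s$ *rich* if $s+x$ is within $2\eta$ of $Y$ for at least half of the $x\in Z$. By (7) and Markov's inequality, $s(z)$ is rich with probability $1-O(\Lambda^{-2})$.

A rich center has at least $|Z|/2$ distinct points of $Y$ at distance less than $\eta'/2$. A maximal set of rich centers at mutual distance greater than $\eta'$ is thus an $\eta'$-net with at most $2|Y|/|Z|$ elements. This gives (B). ∎

**Proposition 2** *In a cube system for a generic sequence, $|Q_j|\gtrsim n^{p-1+2^{-p}}D^p$ for at least $h/4$ steps. For a strongly generic sequence, $|Q_j|\gtrsim(nD)^p$ for at least $h/4$ steps.*

**Proof:** For the first claim, put $L_i=\lceil n^{2^{i-p}}\rceil$ for $0\le i\le p$, so that $L_{i+1}=\Theta(L_i^2)$ and $L_p=n$. Put $\eta_i=L_i\Lambda^{21}$ for $i<p$, and $\eta_p=R$. Take a step given by Lemma 1 and set

$$\theta=\frac{n|Q_j|}{L_0|S|}.$$

By Lemma 3, it suffices to prove $\theta\gtrsim1$. We try to construct $\eta_i$-nets whose densities satisfy

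$$\beta_i\lesssim\theta L_i^{p-i+1}/n.\tag{9}$$

The centers of $Q_j$ give (9) for $i=0$. Given (9) for some $i<p$, apply Lemma 4 with $L=L_i$, $\eta'=\eta_{i+1}$ and $d=p-i$.

In case (A), genericity gives

$$L_i\lesssim1+nL_i^{-(p-i)}\beta_i\lesssim1+\theta L_i.$$

By the choice of $\gamma$, it follows that $\theta\gtrsim1$, and we are done. In case (B),

$$\beta_{i+1}\lesssim\beta_iL_i^{p-i-1}\lesssim\theta L_i^{2(p-i)}/n\lesssim\theta L_{i+1}^{p-i}/n,$$

which is (9) for $i+1$. If (B) occurs all $p$ times, we reach an $R$-net of density $\lesssim\theta$. Again $\theta\gtrsim1$.

For the second claim, take all $L_i$ equal to $L=\lceil\Lambda^K\rceil$. Apply Lemma 4 to the centers, with $d=1$ and $\eta'=R$. In case (A), strong genericity would give $L\lesssim1$ with an exponent independent of $K$. This is false for a large constant $K$. So (B) holds, and $|Q_j|(L\Lambda^{21})^p/|S|=\Omega(1)$. Lemma 3 completes the proof. ∎

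## 5 Hard instances

We construct an instance (Section 5.1) on which even the strongest dominance relation only compares nearby states (Section 5.2). Every run on it then contains a cube system (Section 5.3).

### 5.1 Construction

On vectors $(v,w)\in\mathbb R^{p+1}$, consider the linear forms

$$\varphi=v_1-v_2,\qquad\varphi'=10\sum_iv_i-1000p\,w.$$

There are seven classes of items. Class $\kappa$ has a *mass* $\mu_\kappa$ and a *reference vector* $b^\kappa$. This vector is determined by $w=1$, by $v_i=v_1$ for $i\ge3$, and by the values of $(\varphi,\varphi')$ in Table 1. Its profits lie in $[90,110]$.

**Table 1:** The classes, and the values of four linear forms at their reference vectors

| class $\kappa$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $(\varphi,\varphi')$ | (0,0) | (1,3) | (−1,3) | (−5,0) | (−5,4) | (5,10) | (5,−6) |
| $\mu_\kappa$ | 1 | 1 | 1 | 2 | 4 | 4 | 2 |
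| $\nu_1=\varphi'-3\varphi$ | 0† | 0 | 6 | 15 | 19 | −5 | −21 |
| $\nu_2=\varphi'+3\varphi$ | 0† | 6 | 0 | −15 | −11 | 25 | 9 |
| $\nu_3=\varphi'-\varphi-5w$ | −5 | −3 | −1 | 0† | 4 | 0 | −16 |
| $\nu_4=\varphi'+\varphi+w$ | 1 | 5 | 3 | −4 | 0 | 16 | 0† |

Let $\mathcal N$ consist of $\nu_1,\dots,\nu_4$ and the forms $\nu_1+v_i-v_1$ for $3\le i\le p$. The latter agree with $\nu_1$ on the reference vectors. Three properties are needed.

1. The forms in $\mathcal N$ span all linear forms. Each has positive profit coefficients and a negative weight coefficient.
2. Each form vanishes on two classes: its *anchor* class, marked †, and its *moving* class. Its positive classes have total mass at most 7. Adding the moving class gives mass at least 8.
3. Each column contains both signs. Hence some combination $\ell_\kappa$ of all forms of $\mathcal N$, with positive rational coefficients, vanishes at $b^\kappa$. We scale it so that $\ell_\kappa(v,w)=\lambda_\kappa\cdot v-w$, where $\lambda_\kappa>0$.

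Let $m=\lceil\Lambda\rceil$, $G=2^m$ and $N=\lfloor n/(75m)\rfloor$. Let $\zeta>0$ be a small constant, fixed below.

Class $\kappa$ consists of $\mu_\kappa N$ *bundles*. For each bundle, independently draw a uniform integer vector $g$ in $G(b^\kappa_1,\dots,b^\kappa_p)+[0,\zeta G]^p$. Its *generator* is $(g,\lambda_\kappa\cdot g)$, of weight $(1+O(\zeta))G$.

The bundle contains $5m$ items, all multiples of its generator. The multipliers are $G+2^l$ for $0\le l<m$, and $4m$ copies of $G$. By binary expansion, every integer in $[mG,4mG]$ is a subset sum of the multipliers.

There are at most $n$ items, and $\ell_\kappa$ vanishes on those of class $\kappa$. Put $B=NG(5mG+G-1)=\Theta(nG^2)$. Class $\kappa$ has weight $(1+O(\zeta))\mu_\kappa B$. The capacity is half the total weight, so $W=(7.5+O(\zeta))B$. Multiplying the weights and $W$ by a constant makes all data integral.

### 5.2 Dominance on these instances

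Fix any order. A bundle is *intact* at phase $k$ if none of its items is among the first $k$. The phase is *early* if at most $N/100$ bundles are not intact.

**Lemma 5** *Let $\tau_0>0$ be a sufficiently small constant, and let $\zeta$ be sufficiently small in terms of $\tau_0$. Let $k$ be early, $c\in[7.4B,7.6B]$ and $\nu\in\mathcal N$. There are a linear form $\nu^*$, with coefficients within $O(\tau_0)$ of those of $\nu$, and a set $J\subseteq\{k+1,\dots,n\}$ such that $c-2G\le w(J)\le c$ and $J$ maximizes $\nu^*(a(J))$ over all subsets of $\{k+1,\dots,n\}$.*

**Proof:** Fix a linear form $\alpha$ equal to 0 at the anchor reference vector and to 1 at the moving one. For $|\tau|\le\tau_0$, let $t(\tau)$ be the maximum of $(\nu+\tau\alpha)/w$ over the generators of intact anchor bundles. Put

$$\nu^\tau=\nu+\tau\alpha-t(\tau)w.$$

The function $t$ is continuous and is $O(\zeta)$. The form $\nu^\tau$ is nonpositive on all intact anchor bundles and vanishes on at least one. On the moving class, $\nu^\tau/w=\tau+O(\zeta)$. On the other five classes, $\nu^\tau$ has the sign given in Table 1.

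Consider the unprocessed items outside intact anchor bundles. Let $f(\tau)$ be the weight of those with $\nu^\tau>0$, and $\bar f(\tau)$ the weight of those with $\nu^\tau\ge0$. Put $c'=c-2mG^2$. By property 2,

$$\bar f(-\tau_0)\le(7.01+O(\zeta))B<c'<(7.99-O(\zeta))B\le f(\tau_0).$$

Let $\tau^*=\inf\{\tau:f(\tau)>c'\}$ and $\nu^*=\nu^{\tau^*}$. Since $f$ is lower and $\bar f$ is upper semicontinuous, $f(\tau^*)\le c'\le\bar f(\tau^*)$.

Each item weighs less than $3G^2$. Among the items considered, take all positive ones and add zero ones to obtain a set $J_0$ with $c'-3G^2<w(J_0)\le c'$.

Now choose an intact anchor bundle on which $\nu^*$ vanishes. Dividing $c-w(J_0)$ by the weight of its generator gives a number in $[mG,4mG]$. Some subset of this bundle therefore completes $J_0$ to a set $J$ of the required weight. The set $J$ contains every unprocessed item with $\nu^*>0$ and none with $\nu^*<0$. ∎

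**Lemma 6** *For a suitable constant $\zeta$, there are constants $K_1,K_2>0$ with the following property. If $s$ dominates $\tilde s$ at an early phase and $0\le\tilde s_{p+1}\le B/20$, then for every class $\kappa$,*

$$\|s-\tilde s\|\le K_1\ell_\kappa(s-\tilde s)+K_2G.$$

**Proof:** Put $y=s-\tilde s$. For $\nu\in\mathcal N$, apply Lemma 5 with $c=W-\tilde s_{p+1}$. Its set $J$ is a completion of $\tilde s$. Let $J'$ be a matching completion of $s$.

Compared with $\tilde s+a(J)$, the vector $s+a(J')$ has no smaller profit, and its weight is larger by at most $2G$. By property 1,

$$\nu^*(s+a(J'))\ge\nu^*(\tilde s+a(J))-O(G).$$

Since $\nu^*(a(J'))\le\nu^*(a(J))$, we get $\nu^*(y)\ge-O(G)$. Hence $\nu(y)\ge-O(\tau_0\|y\|+G)$.

Write $\ell_\kappa=\sum_\nu c_\nu\nu$ with all $c_\nu>0$. Because $\mathcal N$ spans all forms, there is a constant $K_0$ such that

$$\|y\|\le K_0\sum_\nu c_\nu|\nu(y)|\le K_0\ell_\kappa(y)+O(\tau_0\|y\|+G).$$

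These constants do not depend on $\tau_0$ or $\zeta$. Choose $\tau_0$ so that the term $O(\tau_0\|y\|)$ is at most $\|y\|/2$, and then choose $\zeta$. ∎

### 5.3 The lower bound

**Theorem 2** *For every $p\ge2$ there are constants $\gamma,K>0$ such that the following holds for all large $n$ and all $\varepsilon$ with $2^{-n^\gamma}\le\varepsilon\le1/n$. There is an instance with at most $n$ items, integer profits and weights $O(\varepsilon^{-2})$, and capacity half the total weight, on which:*

*(a) every $\varepsilon$-run, in any order, has*

$$|C^k|\ge\frac{n^{p-1+2^{-p}}}{\varepsilon^p\Lambda^K}$$

*for at least $n/\Lambda^K$ phases;*

*(b) for one order of the items, every $\varepsilon$-run has $|C^k|\ge(n/\varepsilon)^p/\Lambda^K$ for at least $n/\Lambda^K$ phases.*

**Proof:** Consider any run on the instance of Section 5.1, and put $h=\lfloor N/700\rfloor$. Among the first $7h$ bundles that cease to be intact, at least $h$ belong to one class $\kappa$. Let $k_1<\dots<k_h$ be the phases at which this happens to the first $h$ of them, and put $k_0=0$. All phases up to $k_h$ are early.

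Write $\ell=\ell_\kappa$. Let $o^k$ be the sum of the items $a^i$ with $i\le k$ and $\ell(a^i)>0$. For $s\in C^k$ define

$$\rho_k(s)=K_1\ell(s-o^k)+K_2kG.$$

Profits are at most a constant times weights, so $U_i=O(W)$. If $X$ represents $s$, then

$$\ell(s)\le\ell(a(X))+O(\varepsilon W)\le\ell(o^k)+O(nG).$$

Hence $\rho_k(s)\le O(nG)$.

*Trajectories.* A trajectory starts at $s^0=0$. At phase $k\le k_h$ it moves to a state $s^k\in C^k$ that dominates $s^{k-1}+\chi_ka^k$. The choice $\chi_k\in\{0,1\}$ is free at $k_1,\dots,k_h$. At other phases, $\chi_k=1$ exactly when $\ell(a^k)>0$. We claim that every such choice can be continued, and that

$$\|s^k-s^{k-1}-\chi_ka^k\|\le\rho_k(s^k)-\rho_{k-1}(s^{k-1}).\tag{10}$$

Suppose this holds before phase $k$. Summing (10) shows that $s^{k-1}$ is within $O(nG)$ of the sum of the chosen items. Since $k$ is early, $s^{k-1}+\chi_ka^k$ has weight between 0 and $B/50+O(nG)\le B/20$. It therefore belongs to $T^k$ and is dominated by a state of $C^k$. Lemma 6 gives (10), because $\ell(\chi_ka^k)=\ell(o^k-o^{k-1})$.

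*The cube system.* Put $x_j=\lfloor v^{k_j}/G\rfloor$, rounding each coordinate. For each state $s$ reached by a trajectory at phase $k_j$, put in $Q_j$ the cube with

$$\text{center }\big(\lfloor(s_i-o_i^{k_j})/G\rfloor\big)_{i\le p}\quad\text{and radius }\rho_{k_j}(s)/G+2j.$$

The radii are nonnegative by (10), and are at most some integer $R=\Theta(n)$ independent of the run and of the random draw. Summing (10) between consecutive phases $k_j$ gives (4). The increment 2 absorbs the roundings and the vector of $\{0,1\}^p$.

We thus have a cube system with $|Q_j|\le|C^{k_j}|$. Since $G\ge n$, we may take for $D$ a large constant multiple of $G$.

*Genericity.* Number the bundles of each class before drawing them. For any multiplier $t$, the map $g\mapsto\lfloor tg/G\rfloor$ is injective, because $t\ge G$. Each bundle therefore satisfies $\lfloor tg/G\rfloor\in F$ with probability $O(|F|/D^p)$, independently of the others.

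A sum of independent indicators of mean $\mu$ is at least $z\ge6\mu$ with probability at most $2^{-z}$. Apply this to every class, multiplier, Bohr set and interval of $L$ consecutive bundles. There are $2^{O(\Lambda^2)}$ cases. So some draw makes all these counts $O(\Lambda^2+L|F|/D^p)$. We fix this draw.

Sum over the $m+1$ distinct multipliers. Taking the whole class as the interval shows that $(x_j)$ is generic in every order. It is strongly generic when the bundles are processed one after another according to their numbering. Since $h=\Theta(n/\Lambda)$ and $D=\Theta(1/\varepsilon)$, Proposition 2 gives (a) and (b). ∎

By Proposition 1, both bounds apply to Algorithm 1 of Bazgan et al. (2009), for every error function and every family of dominance relations. On our instance $\log U_{\max}=O(\Lambda)$. Their bound $O((n\log U_{\max}/\varepsilon)^p)$ for the constant error function is therefore optimal up to polylogarithmic factors when the order is imposed.

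## 6 Conclusions

In the range (3), and up to polylogarithmic factors, we have determined the worst-case number of states of a dynamic program based on pairwise dominance with rounding allowed. Choosing the order saves a factor $n^{1-2^{-p}}$. No distribution of the error and no stronger pairwise relation saves more.

Three questions remain. First, Theorem 1 uses rounded states and errors measured against the ideal point. We do not know whether the original algorithm, which uses neither, can attain the same bound. Second, the tight bound for $\varepsilon>1/n$ is open, and this range includes the accuracies used in most of the experiments of Bazgan et al. (2009). Third, our argument does not cover rules that discard a state because several other states jointly cover its extensions.
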